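\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\LP}{\mathsf{LP}}
\newcommand{\msum}{\mathsf{sum}}
\newcommand{\eq}{\mathsf{eq}}
\DeclareMathOperator*{\ept}{\mathbb{E}}

\title{Reordering and Retiling Distributed Matrix Programs:\\ Approximation Thresholds and the Price of Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A distributed matrix that is stored in a single copy must be retiled whenever the next operation needs a different partition. We study the problem of choosing the execution order and the tilings together, so as to minimize the weighted number of retilings. Suppose the dependency order has width $w$. We give an execution order, computed from the dependencies alone, that loses a factor of at most $2w-1$. Under the Unique Games Conjecture this is optimal: for every nontrivial finite operator library containing the matrix sum, the threshold for approximating the optimal cost is exactly $2w-1$ times the integrality gap of a linear program for the fixed-order problem.

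We then impose a bound on peak memory. With $1+\varepsilon$ times the memory, an order chosen without looking at the tilings loses a factor of $2^{O(w^2/\varepsilon)}$. The exponential dependence on $1/\varepsilon$ is necessary. For the same libraries a ratio of $2^{\Omega(1/\varepsilon)}$ is NP-hard already at width three.
\end{abstract}

\tableofcontents

\section{Introduction}
Large matrices are partitioned, or \emph{tiled}, across the nodes of a machine, and each distributed algorithm works with only some tilings of its operands. Banerjee, Ding and Reeser~\cite{BDR} modeled the choice of tilings as a hypergraph labeling problem. Separately, they studied how to order the expressions of a program so that few matrices are in memory at once.

The two decisions interact. Suppose one loop reads a matrix $A$ by rows and an independent loop reads it by columns. If the loops run one after the other, then $A$ is retiled once. If they are interleaved, perhaps to save memory, then $A$ is retiled in every iteration. It is tempting to fix the order first and choose the tilings afterwards. We determine how much is lost in this way, and whether an efficient algorithm can do better by making both decisions at once.

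\subsection{Problem Formulation}

\subsubsection{Tilings and Operations}
There are $\tau$ tiling types. An operator is described by the nonempty set $L\subseteq[\tau]^k$ of tilings of its $k$ matrices that its implementations accept. A \emph{library} $\Gamma$ is a fixed finite set of operators. The elementwise sum is $\msum=\{(a,a,a):a\in[\tau]\}$. We write $\eq(x,y)$ for a sum of $x$ and $y$ whose result is used nowhere else. It asks that $x$ and $y$ be tiled alike when it runs. A library is \emph{trivial} if there is a tiling $a$ such that every operator accepts $(a,\ldots,a)$. A trivial library never needs retiling. All our lower bounds concern nontrivial libraries that contain $\msum$.

A \emph{program} consists of a set of matrices, a set of $N$ expressions, and a partial order $P$ on the expressions. An expression $e$ applies an operator $L(e)\in\Gamma$ to a tuple of distinct matrices, and is called a \emph{use} of each of them. The order $P$ is part of the input. It may record dependencies through scalars and control flow as well as through distributed matrices. The \emph{width} $w$ is the largest size of an antichain of $P$. By Dilworth's theorem the expressions can be partitioned into $w$ chains, which we call \emph{threads}.

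\subsubsection{Cost Model}
Each matrix $v$ has a retiling cost $c(v)\ge0$ and a size $s(v)\ge 0$. An \emph{order} is a linear extension of $P$. A \emph{schedule} consists of an order $\pi$ and a tuple $t_e\in L(e)$ for each expression $e$. Matrices are retiled in place. Thus the schedule pays $c(v)$ whenever two uses $e,e'$ of $v$, consecutive among the uses of $v$ in $\pi$, have $t_e(v)\ne t_{e'}(v)$. We call the triple $(e,e',v)$ a \emph{link} of $\pi$, whether or not it is paid for. Let $\OPT(\pi)$ be the least cost of a schedule with order $\pi$, and let $\OPT=\min_\pi\OPT(\pi)$.

For a fixed order there is a natural linear relaxation. Choose a distribution $p_e$ on each $L(e)$, let $p_{e,v}$ be its marginal at $v$, and put
\[
\LP(\pi)=\min_p\sum_{\text{links }(e,e',v)}c(v)\cdot\tfrac12\|p_{e,v}-p_{e',v}\|_1 .
\]
The \emph{gap} $\alpha(\Gamma)\in[1,\infty]$ of a nontrivial library is the supremum of $\OPT(\pi)/\LP(\pi)$ over all programs and orders with $\OPT(\pi)>0$.

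\subsubsection{Memory}
An \emph{ideal} is a set of expressions that is closed under taking predecessors. A matrix is \emph{live} at an ideal $I$ if it has a use in $I$ and a use outside $I$. Let $\mu(I)$ be the total size of the live matrices. The \emph{peak} of an order is the maximum of $\mu$ over its prefixes. With unit sizes, and with the outputs read at the end, this is the objective of the memory occupancy problem of~\cite{BDR}, up to the operands of one expression. Let $\OPT_M$ be the least cost of a schedule of peak at most $M$.

\subsection{Results}
Our first main result (Theorems~\ref{thm:ugc} and~\ref{thm:greedy}) is that the freedom to reorder multiplies the approximation threshold by exactly $2w-1$. A greedy order that never looks at the matrices or the operators is within this factor of the best order. When $\alpha(\Gamma)$ is finite, $\OPT$ can therefore be estimated within $(2w-1)\alpha(\Gamma)$. Under the Unique Games Conjecture every smaller constant is NP-hard. For example, take row, column and block tilings, with sums and operators that demand one fixed tiling. The threshold is then $\frac{12}{11}(2w-1)$, and a schedule with this ratio can be found in polynomial time. Without the conjecture we prove NP-hardness of a ratio $\Omega(w)$, and of $N^{1/2-\eta}$ when the width is unrestricted (Theorem~\ref{thm:grid}).

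Our second main result (Theorems~\ref{thm:wsq}, \ref{thm:eps} and~\ref{thm:memhard}) describes the trade-off with memory. In the table, the algorithms bound $\OPT(\pi)/\OPT_M$ for the order $\pi$ that they find. The lower bounds hold for width three.
\begin{center}
\begin{tabular}{|c|c|c|}
\hline
Peak allowed & Loss from fixing the order first & NP-hard ratio\\
\hline
$w^2M$ & $2w-1$ & \\
$(1+\varepsilon)M$ & $2^{O(w^2/\varepsilon)}$ & $2^{\Omega(1/\varepsilon)}$\\
$M$ & $N$ (any order of peak at most $M$) & $N^{1-\eta}$\\
\hline
\end{tabular}
\end{center}
The lower bounds use matrices of unequal costs and sizes.

\section{Related Work}
In~\cite{BDR} each matrix keeps one tiling and every mismatch is paid for separately, so the order does not affect the cost. The authors prove hardness for sums and transposes by a reduction from the balanced subgraph problem. Eisenhofer, Jia, Kroening and Pupyrev~\cite{EJKP} charge once for each additional layout of a tensor, which is also independent of the order. They give hardness results and an algorithm for bounded treewidth. Remapping arrays between the phases of a given program goes back at least to the work of Kennedy and Kremer~\cite{KK}.

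When all tilings are prescribed, our problem resembles precedence-constrained class sequencing, which has no constant-factor approximation unless $\mathrm P=\mathrm{NP}$~\cite{Tovey,CFS}, and the precedence-constrained traveling salesman problem~\cite{CMRS}. Both can be solved by dynamic programming when the width is fixed. Our problem remains hard at fixed width because the tilings carry information between distant parts of the program.

Manokaran, Naor, Raghavendra and Schwartz~\cite{MNRS} turned integrality gaps for labeling problems into Unique Games hardness, and Ene, Vondr\'ak and Wu~\cite{EVW} extended this to minimization problems with an equality predicate. The case $w=1$ of Theorem~\ref{thm:ugc} is essentially their result, and we use their long-code method. The new step is to use the same test to force many retilings to occur together. In Section~\ref{sec:mem} we cut memory profiles at their minima, an idea that comes from the typical sequences of Bodlaender and Kloks~\cite{BK}. Related lemmas~\cite{BP,GPRTW} make a layout alternate rarely with a given cut or decomposition. We need one order that alternates rarely with all ideals of small memory, subject to precedence constraints.

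\section{A Grid Construction and Approximation Hardness}\label{sec:grid}
In our reductions some matrices are \emph{static}. Their retiling cost exceeds the lower bound that we are proving, so we may assume that each keeps one tiling. Parts of a program are placed \emph{in series} by making every expression of one part precede every expression of the next. This does not increase the width.

\begin{lemma}\label{lem:or}
There is $\delta_0>0$ such that the following problem is NP-hard for every nontrivial library containing $\msum$. The input is a set $Z$ of matrices, a constant number of expressions on $Z$ called the preamble, and $n$ clauses of the form ``$x_1=y_1$ or $x_2=y_2$'' with $x_i,y_i\in Z$. The task is to distinguish two cases:
\begin{enumerate}
\item some assignment $Z\to[\tau]$ satisfies the preamble and all clauses;
\item every assignment satisfying the preamble violates at least $\delta_0n$ clauses.
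\end{enumerate}
\end{lemma}

\begin{proof}
Take one expression for each operator, on disjoint matrices. This system is satisfiable. As the library is nontrivial, it becomes unsatisfiable if all its matrices are equated. Add these equalities one at a time, and let $\eq(z_0,z_1)$ be the first that destroys satisfiability. The system just before this step is the preamble. It is satisfiable and forces $z_0\ne z_1$.

By the PCP theorem~\cite{ALMSS} and the standard reduction from 3SAT, it is NP-hard to distinguish satisfiable instances of not-all-equal 3SAT from those in which a constant fraction of the constraints must fail. Create a matrix for each literal. For a constraint on the literals $a,b,c$, write the clause ``$a=\bar b$ or $b=\bar c$''. For each of its three variables $x$ and each $i\in\{0,1\}$, also write ``$x=z_i$ or $\bar x=z_i$''. The last six clauses say that $\{x,\bar x\}=\{z_0,z_1\}$ for the three variables. Given this, the first clause expresses the constraint.
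\end{proof}

\begin{theorem}\label{thm:grid}
Let $\Gamma$ be nontrivial and contain $\msum$. For every sufficiently large fixed $w$ it is NP-hard to approximate $\OPT$ within $\delta_0w/3$ on programs of width at most $w$. With no bound on the width, it is NP-hard to approximate $\OPT$ within $N^{1/2-\eta}$ for every fixed $\eta>0$.
\end{theorem}

\begin{proof}
Make the matrices in $Z$ static. Put the expressions of the preamble and one gadget per clause in series. A gadget has fresh matrices $A_1,\ldots,A_m,B_1,\ldots,B_m$ of cost one. Take the grid $\{0,\ldots,m\}^2$ with edges directed to the right and upwards. Each horizontal edge entering column $i$ carries $\eq(A_i,x_1)$ followed by $\eq(A_i,y_1)$. Each vertical edge entering row $j$ carries $\eq(B_j,x_2)$ followed by $\eq(B_j,y_2)$. Expressions are ordered along directed paths. The rows and columns cover the gadget by $2m+2$ chains.

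If $x_2=y_2$, run the gadget column by column. Between two columns, run the first expressions of all horizontal edges and then the second ones. This costs at most $m$. The case $x_1=y_1$ is symmetric.

Suppose the clause fails. Assign to each edge a retiling of its matrix that occurs between its two expressions. For $i,j\ge1$ let $T(i,j)$ be the later of the retilings assigned to the two edges entering $(i,j)$. It is a retiling of $A_i$ or of $B_j$, so two vertices with the same $T$ lie in one column or one row. But the time of $T$ strictly increases along every column and row. Hence there are at least $m^2$ retilings.

The optimum is thus at most $nm$ in the first case of Lemma~\ref{lem:or}, and at least $\delta_0nm^2$ in the second. Take $m=\lfloor w/2\rfloor-1$ for the first claim. For the second, note that $N=O(nm^2)$ and take $m$ to be a large power of $n$.
\end{proof}

\section{Retiling as Fractional Labeling}\label{sec:ugc}
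We now find the exact constant. We begin with a gadget in which one disagreement costs a single retiling, while many simultaneous disagreements cost almost $2w-1$ retilings each.

\subsection{The Parallel Gadget}
Let $n=m^w$. The gadget is applied to $n$ pairs $(x_a,y_a)$ of static matrices, indexed by $a\in[m]^w$. It has a fresh matrix $v_a$ for each $a$, and $w$ threads with no dependencies between them. Each thread consists of blocks $0,\ldots,m$. Block $j$ of thread $i$ contains, for each $a$, the expression $\eq(v_a,x_a)$ if $j<a_i$ and $\eq(v_a,y_a)$ otherwise. Let $Y$ be the number of indices $a$ for which $x_a$ and $y_a$ have different tilings.

\begin{lemma}\label{lem:par}
The gadget can be run with at most $Y+2wY(Y-1)$ retilings. If $Y=n$, every schedule makes at least $(2w-1)(1-6w^2/m)\,n$ retilings.
\end{lemma}

\begin{proof}
If $Y=1$ and $a$ is the exceptional index, first run the blocks $j<a_i$ of every thread $i$, and then run the rest. This needs one retiling. Otherwise run the threads one after another, with $(2w-1)Y$ retilings.

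Now let $Y=n$ and fix an order. The \emph{span} of a set of expressions is the time interval from the first of them to the last. The blocks of one thread have disjoint spans. So for two threads at most $2m+1$ pairs of blocks have intersecting spans. Let $J_i(a)$ be the span of blocks $a_i-1$ and $a_i$ of thread $i$ together. The intervals $J_i(a)$ with $a_i$ of a fixed parity are disjoint as well. Applying the same count to the four combinations of parities, we see that $J_i(a)$ meets $J_{i'}(a)$ for at most $4(2m+1)\le12m$ of the $m^2$ pairs $(a_i,a_{i'})$. Hence $J_1(a),\ldots,J_w(a)$ are disjoint for all but a $6w^2/m$ fraction of the indices $a$. For such an index, the uses of $v_a$ contain a subsequence that demands the tilings $x_a,y_a,x_a,y_a,\ldots$ and has length $2w$. It forces $2w-1$ retilings.
\end{proof}

\subsection{The Reduction}
A unique game is a bipartite graph with a label set $[Q]$ and a bijection between the labels of the two ends of each edge. The Unique Games Conjecture~\cite{Khot} states that for every $\zeta>0$ there is $Q$ for which it is NP-hard to distinguish games where a $1-\zeta$ fraction of the edges can be satisfied from games where at most a $\zeta$ fraction can.

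We use the Majority Is Stablest theorem for finite product spaces~\cite{MOO}. Let $\Omega$ be a finite set, let $z\in\Omega^Q$ be uniform, and obtain $z'$ by resampling each coordinate with probability $\eta\in(0,1)$. For every $\varepsilon'>0$ there are $d,\theta>0$, independent of $Q$, with the following property. If $f:\Omega^Q\to[0,1]$ has mean $\nu$ and all its degree-$d$ influences are at most $\theta$, then $\ept f(z)f(z')\le\Lambda_{1-\eta}(\nu)+\varepsilon'$. Here $\Lambda_\rho(\nu)$ is the probability that two $\rho$-correlated standard Gaussians both lie below their $\nu$-quantile. We have $\nu-\Lambda_{1-\eta}(\nu)=\Omega(\sqrt\eta)$ uniformly on compact subsets of $(0,1)$. So for each small $\xi>0$ there is $\gamma=\gamma(\tau,\xi)>0$ such that, for all small $\eta$ and suitable $d,\theta$, these functions satisfy
\begin{equation}\label{eq:mis}
\nu-\ept f(z)f(z')\ge\gamma\sqrt\eta\qquad\text{whenever }1/\tau\le\nu\le1-\xi .
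\end{equation}

\begin{theorem}\label{thm:ugc}
Assume the Unique Games Conjecture. Let $\Gamma$ be nontrivial and contain $\msum$, and fix $w\ge1$. On programs of width at most $w$, it is NP-hard to approximate $\OPT$ within any constant smaller than $(2w-1)\alpha(\Gamma)$.
\end{theorem}

\begin{proof}
Fix $0<\beta<\alpha(\Gamma)$ and a small $\varepsilon>0$. Take a totally ordered program $G$ with optimum $\OPT_G\ge\beta\lambda$, where $\lambda>0$ is an upper bound on the value of a rational solution $p$ of its linear program. For a link $\ell=(e,e',v)$ write $c_\ell=c(v)$ and $d_\ell=\frac12\|p_{e,v}-p_{e',v}\|_1$. Scale the costs so that $\sum_\ell c_\ell=1$. Choose $m\ge6w^2/\varepsilon$, put $n=m^w$, and choose an integer $T\ge2wn/\varepsilon$.

\medskip\noindent\emph{Seeds and slots.}
Let $q$ be a common denominator of $p$. There are maps $t_e:[q]\to L(e)$ that send the uniform distribution to $p_e$. By matching equal tilings as far as possible, we obtain for each link a permutation $\sigma_\ell$ of $[q]$ with
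\[
\Pr_{a\in[q]}\bigl[t_e(a)(v)\ne t_{e'}(\sigma_\ell a)(v)\bigr]=d_\ell .
\]
A \emph{seed} is an element $(a,b)$ of $\Omega=[q]\times[T]$. We let $\sigma_\ell$ act on its first component. There are two kinds of \emph{slots}, and a seed gives each slot a value.
\begin{itemize}
\item For each use $e$ of a matrix $v$ there is a slot $(e,v)$, with value $t_e(a)(v)$.
\item For each link $\ell=(e,e',v)$ and $0<j<T$ there is a slot $(\ell,j)$. Its value is $t_e(a)(v)$ if $j<b$, and $t_{e'}(\sigma_\ell a)(v)$ otherwise.
\end{itemize}
The path $(e,v),(\ell,1),\ldots,(\ell,T-1),(e',v)$ divides the link into $T$ \emph{steps}. We write a step as $(i,i',\sigma)$, where $i,i'$ are consecutive slots, and $\sigma$ is $\sigma_\ell$ for the last step and the identity for the others. For a random seed $\omega$, the value of $i$ at $\omega$ differs from the value of $i'$ at $\sigma\omega$ with probability $d_\ell/T$.

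Let $S$ be the number of slots and put $\kappa=\varepsilon\lambda/(2S)$. Choose $\xi\le\varepsilon/(2n)$ smaller than the reciprocal of every arity in $\Gamma$. We will then choose $\eta$ sufficiently small, and finally $\zeta\le\eta/2$ sufficiently small.

\medskip\noindent\emph{The program.}
Take a unique game. Below, $(r,u)$ is a random edge with left end $r$, and $u'$ is an independent random neighbor of $r$. For $z\in\Omega^Q$ let $z^{ru}$ be $z$ with its coordinates permuted by the bijection of the edge. Create a static matrix $X(u,i,z)$ of cost $2w+1$ for every right vertex $u$, slot $i$ and point $z\in\Omega^Q$. Put the following parts in series.
\begin{enumerate}
\item For every $u$, $z$ and expression $e$ of $G$, apply $L(e)$ to the matrices $X(u,(e,v),z)$.
\item For every step $(i,i',\sigma)$ of a link $\ell$, sample $u$ and independent uniform points $z_1,\ldots,z_n$. For each possible outcome, apply the parallel gadget to the pairs
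\[
\bigl(X(u,i,z_k),\,X(u,i',\sigma z_k)\bigr),\qquad k\in[n],
\]
where $\sigma$ acts on every coordinate. The fresh matrices of the gadget cost $c_\ell/n$ times the probability of the outcome.
\item For every slot $i$, sample $r,u,u'$ and an $\eta$-noisy pair $z,z'$. For each possible outcome, take a fresh matrix $v$ and run $\eq(v,X(u,i,z^{ru}))$ followed by $\eq(v,X(u',i,(z')^{ru'}))$. The cost of $v$ is $\kappa/\eta$ times the probability of the outcome.
\end{enumerate}
The program has polynomial size and width at most $w$.

\medskip\noindent\emph{Completeness.}
Suppose a labeling $h$ satisfies a $1-\zeta$ fraction of the edges. Tile $X(u,i,z)$ by the value of slot $i$ at the seed in coordinate $h(u)$ of $z$. All expressions in part 1 are satisfied. In part 2, the number $Y$ is binomial with parameters $n$ and $d_\ell/T$. By Lemma~\ref{lem:par} this part costs at most
\[
\sum_\ell T\cdot\frac{c_\ell}{n}\Bigl(\frac{nd_\ell}{T}+\frac{2wn^2d_\ell^2}{T^2}\Bigr)\le(1+\varepsilon)\lambda .
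\]
Part 3 costs at most $S(\kappa/\eta)(\eta+2\zeta)\le\varepsilon\lambda$. Hence $\OPT\le(1+2\varepsilon)\lambda$.

\medskip\noindent\emph{Soundness.}
Suppose no labeling satisfies more than a $\zeta$ fraction of the edges. We show that every schedule costs at least $(1-\varepsilon)^3(2w-1)\OPT_G$. As $\OPT_G\le1$, we may assume that it costs at most $2w$. Then no static matrix is retiled, and we write $X(u,i,z)$ also for its tiling. For $a\in[\tau]$ define
\[
f_{r,i,a}(z)=\Pr_{u}\bigl[X(u,i,z^{ru})=a\bigr],\qquad\nu_{r,i,a}=\ept_z f_{r,i,a}(z),
\]
where $u$ is a random neighbor of $r$. The cost of part 3 gives
\begin{equation}\label{eq:noise}
\ept_r\sum_{i,a}\Bigl(\nu_{r,i,a}-\ept_{z,z'}f_{r,i,a}(z)f_{r,i,a}(z')\Bigr)\le\frac{2w\eta}{\kappa},
\end{equation}
and every summand is nonnegative.

Call $r$ \emph{influential} if some $f_{r,i,a}$ has a coordinate of degree-$d$ influence above $\theta$. We apply the usual decoding~\cite{KKMO}. Label an influential $r$ by such a coordinate. By convexity, for at least a $\theta/2$ fraction of its neighbors $u$, the matching coordinate has degree-$d$ influence at least $\theta/2$ on the indicator of $X(u,i,\cdot)=a$. Each $u$ has at most $2dS\tau/\theta$ such coordinates over all $i$ and $a$, and we label it by a random one. It follows that $r$ is influential with probability at most $4dS\tau\zeta/\theta^2$.

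Call $r$ \emph{decided} if each slot $i$ has a tiling $\phi_r(i)$ with $\nu_{r,i,\phi_r(i)}\ge1-\xi$. If $r$ is neither influential nor decided, then for some slot the largest mean lies in $[1/\tau,1-\xi]$. By~\eqref{eq:mis} and~\eqref{eq:noise} this has probability at most $2w\sqrt\eta/(\kappa\gamma)$. Our choice of $\eta$ and $\zeta$ therefore makes $r$ decided with probability at least $1-\varepsilon$.

Fix a decided $r$. For an expression $e$ of $G$, a union bound gives $u$ and $z$ with $X(u,(e,v),z)=\phi_r(e,v)$ for all its matrices $v$. By part 1 this tuple lies in $L(e)$. So $\phi_r$ defines a schedule of $G$, and the links that it pays for have total cost at least $\OPT_G$. Each such link has a step $(i,i',\sigma)$ with $\phi_r(i)\ne\phi_r(i')$. Conditioned on $r$, all $n$ pairs in the gadget of this step disagree with probability at least $1-2n\xi\ge1-\varepsilon$. By Lemma~\ref{lem:par}, part 2 costs at least $(1-\varepsilon)^3(2w-1)\OPT_G$.

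The ratio between the two cases is at least $(2w-1)\beta(1-\varepsilon)^3/(1+2\varepsilon)$. The theorem follows as $\varepsilon\to0$ and $\beta\to\alpha(\Gamma)$.
\end{proof}

\section{A Greedy Order}\label{sec:greedy}
An order \emph{crosses} a set $I$ once for each pair of consecutive expressions of which exactly one lies in $I$. The next lemma removes the tilings from the problem of choosing an order.

\begin{lemma}\label{lem:cross}
If an order $\pi$ crosses every prefix of an order $\rho$ at most $K$ times, then $\OPT(\pi)\le K\cdot\OPT(\rho)$.
\end{lemma}

\begin{proof}
Keep the tuples of an optimal schedule for $\rho$, and run the expressions in the order $\pi$. Suppose $v$ is retiled $j$ times under $\rho$, and let $I_1,\ldots,I_j$ be the prefixes at which this happens. Two uses of $v$ with different tilings are separated by some $I_i$. A subsequence of $\pi$ crosses $I_i$ no more often than $\pi$ does. Hence $v$ is retiled at most $Kj$ times under $\pi$.
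\end{proof}

Our algorithm runs a thread until it is blocked, and then passes control to a thread that blocks it.

\begin{algorithm}[ht]
\caption{$\mathsf{handoff}(P)$}
\begin{algorithmic}[1]
\STATE Partition $P$ into $w$ threads, and let $C$ be any one of them.
\WHILE{some expression has not been run}
\STATE If $C$ is finished, replace it by any unfinished thread.
\STATE Let $e$ be the first expression of $C$ that has not been run.
\IF{some predecessor $f$ of $e$ has not been run}
\STATE $C\leftarrow$ the thread containing $f$
\ELSE
\STATE Run $e$.
\ENDIF
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:greedy}
In polynomial time, $\mathsf{handoff}(P)$ produces an order $\pi$ that crosses every ideal at most $2w-1$ times. Consequently $\OPT(\pi)\le(2w-1)\OPT$ for every program with dependency order $P$, over every library.
\end{theorem}

\begin{proof}
The partition is found by bipartite matching. After line 6 the next expression considered is at most $f$, and so is strictly below $e$. Hence there are fewer than $w$ such switches in a row, and the algorithm terminates.

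Let $I$ be an ideal. Suppose $e\in I$ has just been run and the next expression $e'$ of its thread also lies in $I$. By the previous paragraph, the expression that is run next is $e'$ or lies below $e'$. So it lies in $I$. Thus every maximal run of elements of $I$ in $\pi$ ends with the last element of $I$ in some thread. There are at most $w$ such runs.

If $\pi$ begins in $I$, this gives at most $2w-1$ crossings. Otherwise the thread of its first expression is disjoint from $I$. There are then at most $w-1$ runs and $2w-2$ crossings. The last claim follows from Lemma~\ref{lem:cross}.
\end{proof}

\begin{corollary}\label{cor:exact}
Let $\Gamma$ be nontrivial and contain $\msum$, and fix $w$. If $\alpha(\Gamma)$ is finite, then the optimal cost of a program of width at most $w$ can be estimated within $(2w-1)\alpha(\Gamma)$ in polynomial time. Under the Unique Games Conjecture every smaller constant is NP-hard, and if $\alpha(\Gamma)=\infty$ then every constant is.
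\end{corollary}

\begin{proof}
For the greedy order, $\LP(\pi)/(2w-1)\le\OPT\le\alpha(\Gamma)\LP(\pi)$. The hardness is Theorem~\ref{thm:ugc}.
\end{proof}

To obtain a schedule, and not only its cost, we apply any algorithm for the fixed-order problem to $\pi$. Let $\Gamma_\tau$ consist of $\msum$ and the unary operators $\{a\}$ for $a\in[\tau]$. For a fixed order, regard expressions as vertices and links as edges, and merge the expressions demanding $a$ into one terminal. This is multiway cut with $\tau$ terminals, and $\LP$ is its simplex relaxation. Conversely, any multiway cut instance can be written with one static matrix per vertex and one further matrix per edge. So $\alpha(\Gamma_2)=1$ and $\alpha(\Gamma_3)=12/11$, with matching rounding algorithms~\cite{KKSTY}. The thresholds $2w-1$ and $\frac{12}{11}(2w-1)$ are therefore attained by schedules.

For the two-tiling library of sums and transposes in~\cite{BDR}, each operator accepts two complementary tuples. The fixed-order problem is then a balanced subgraph problem on the expressions, and~\cite{ACMM} gives a randomized $O(w\sqrt{\log N})$-approximation for the joint problem.

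\section{Retiling under a Memory Bound}\label{sec:mem}
The greedy order may use far more memory than necessary. Fix $M>0$, and assume that some order has peak at most $M$. Call an ideal $I$ \emph{small} if $\mu(I)\le M$. By Lemma~\ref{lem:cross}, an order $\pi$ that crosses every small ideal at most $K$ times satisfies $\OPT(\pi)\le K\cdot\OPT_M$. The orders constructed in this section do not depend on the operators or the retiling costs.

\subsection{Upper Bounds}
The function $\mu$ is a hypergraph cut function. It is nonnegative and submodular, so both $\mu(I\cap J)$ and $\mu(I\cup J)$ are at most $\mu(I)+\mu(J)$. It can be minimized over the ideals that contain one given expression and avoid another by a minimum cut computation.

\begin{theorem}\label{thm:wsq}
In polynomial time one can find an order $\pi$ of peak at most $w^2M$ with $\OPT(\pi)\le(2w-1)\OPT_M$.
\end{theorem}

\begin{proof}
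Write $e\preceq f$ if every small ideal containing $f$ contains $e$. This relation is transitive, extends $P$, and can be computed in polynomial time. It is antisymmetric because some order has only small prefixes. Let $\pi=\mathsf{handoff}(\preceq)$. Every small ideal is an ideal of $\preceq$, so it is crossed at most $2w-1$ times.

The set $\{e:e\preceq f\}$ is the intersection of the small ideals containing $f$. For each thread, keep one of these ideals that has the fewest elements in that thread. These $w$ ideals have the same intersection, so $\mu(\{e:e\preceq f\})\le wM$. Every ideal of $\preceq$ is a union of at most $w$ such sets, one for its last element in each thread. Hence every prefix of $\pi$ has memory at most $w^2M$.
\end{proof}

To keep the peak close to $M$, we start from an order of peak at most $M$ and separate its threads gradually. We need the following fact about pairs of sequences.

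\begin{lemma}\label{lem:seq}
Let $G_0,\ldots,G_n$ and $H_0,\ldots,H_n$ be nonnegative integers with $G_t+H_t\le R$ for all $t$. Then $[0,n]$ can be cut at integer points into $O(2^R)$ intervals $[a,b]$, each of which has length one or satisfies
\begin{equation}\label{eq:good}
H_a\le H_t\quad\text{and}\quad G_b\le G_t\qquad\text{for all }t\in[a,b].
\end{equation}
\end{lemma}

\begin{proof}
We process an interval $[l,r]$ recursively. Let $a$ be the first minimizer of $H$ in it, and let $b$ be the last minimizer of $G$. If $a\le b$, then $[a,b]$ satisfies~\eqref{eq:good}, and we recurse on $[l,a-1]$ and $[b+1,r]$ when these are nonempty. If $b<a$, we recurse on $[l,b]$ and $[b+1,r]$. The gaps are intervals of length one. In the left call $\min H$ increases, and in the right call $\min G$ increases. Neither minimum ever decreases, and their sum is at most $R$. So the recursion has depth at most $R+1$.
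\end{proof}

\begin{theorem}\label{thm:eps}
Let $0<\varepsilon\le1$. Given an order of peak at most $M$, one can find in polynomial time an order $\pi$ of peak at most $(1+\var\varepsilon)M$ with
\[
\OPT(\pi)\le2^{O(w^2/\varepsilon)}\cdot\OPT_M .
\]
\end{theorem}

If no starting order is supplied, dynamic programming over the ideals finds one in time $N^{O(w)}$.

\begin{proof}
Put $\delta=\varepsilon M/(2w)$ and $R=\lceil4w/\varepsilon\rceil$, so that $R\delta\ge2M$. We prove the following claim by induction on $k$, for a function $F$ determined below.

\medskip\noindent\emph{Claim.} Let $U$ be a contiguous segment of an order, contained in $k$ threads. Suppose the memory is at most $m$ throughout $U$, including at its two ends, where $m+2(k-1)\delta\le2M$. Then $U$ can be reordered, respecting $P$, so that the memory is at most $m+2(k-1)\delta$ throughout $U$ and each small ideal is crossed at most $F(k)$ times within $U$.

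\medskip
For $k=1$ we take $F(1)=1$. Let $k\ge2$. We will reorder $U$ and cut it into \emph{pieces}, each contained in at most $k-1$ threads, while raising the memory by at most $2\delta$.

\medskip\noindent\emph{Windows.}
Call a segment $W$ of $U$ \emph{splittable} if the $k$ threads can be divided into two nonempty classes so that the induced partition $W=S\cup T$ has two properties:
\begin{itemize}
\item no element of $T$ is a predecessor of an element of $S$;
\item the \emph{shared} matrices, those used in both $S$ and $T$, have total size at most $M$.
\end{itemize}
Here $S$ or $T$ may be empty. Splittability can be tested with $O(k^2)$ minimum cuts, after contracting the part of each thread in $W$. Single expressions are splittable, and so are all subsegments of a splittable segment. Cut $U$ greedily from the left into longest splittable segments, called \emph{windows}. Every splittable segment meets at most two windows, since a window that starts inside it extends at least to its end.

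Let $I$ be a small ideal. For each of the $k$ threads, mark the position just after its last element in $I\cap U$, or the start of $U$ if there is none. Everything before the first mark lies in $I$, and nothing after the last mark does. Between two consecutive marks, the threads marked later lie inside $I$ and those marked earlier lie outside. A matrix used by both classes there is live at $I$. So each of these $k-1$ stretches is splittable. It follows that there is a block of at most $2k$ consecutive windows such that all earlier windows lie inside $I$ and all later ones lie outside. This remains true however we reorder each window.

\medskip\noindent\emph{Reordering a window.}
Fix a window $W=S\cup T$. Charge the size of each shared matrix to its first use and to its last use in the whole order. The total charge is at most $2M\le R\delta$. So $W$ can be cut into $O(R)$ segments, each of which is a single expression or has charge at most $\delta$. A single expression becomes a piece.

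Let $V$ be a segment of charge at most $\delta$, and let $A$ be the prefix before it. For every ideal $J$ of the order induced on $V$ we can write
\begin{equation}\label{eq:add}
\mu(A\cup J)=\mu_0+g(J\cap S)+h(J\cap T)+\mathrm{err}(J),\qquad0\le\mathrm{err}(J)\le\delta .
\end{equation}
The constant $\mu_0$ counts the live matrices with neither their first nor their last use in $V$. Among the other matrices, $\mathrm{err}$ counts the live shared ones. Each remaining matrix is used in $V$ only by $S$ or only by $T$, and when live it is counted by $g$ or $h$ accordingly.

Let $g_t$ and $h_t$ be the values of $g$ and $h$ after the first $t$ expressions of $V$. Then $\mu_0+g_t+h_t\le m$. Apply Lemma~\ref{lem:seq} to $G_t=\lfloor g_t/\delta\rfloor$ and $H_t=\lfloor h_t/\delta\rfloor$. An interval of length one becomes a piece. In an interval $[a,b]$ satisfying~\eqref{eq:good}, run the elements of $S$ as one piece and then the elements of $T$ as another, each in their old order. This respects $P$. By~\eqref{eq:add}, the memory during these two pieces is at most
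\[
\mu_0+g_t+h_a+\delta\qquad\text{or}\qquad\mu_0+g_b+h_t+\delta
\]
for some $t\in[a,b]$. By~\eqref{eq:good} we have $h_a\le h_t+\delta$ and $g_b\le g_t+\delta$. So both quantities are at most $m+2\delta$.

\medskip\noindent\emph{Counting crossings.}
Each window now has at most $K=O(R2^R)$ pieces. Apply the induction hypothesis to every piece, with $m+2\delta$ in place of $m$. Reordering one piece does not change the memory in the others, so the memory bound follows. A small ideal can be crossed only within or next to its block of at most $2k$ windows. Hence we may take
\[
F(k)=2kK\bigl(F(k-1)+1\bigr)+1 .
\]
This proves the claim, with $F(w)=2^{O(wR)}=2^{O(w^2/\varepsilon)}$. Apply it to the whole order with $m=M$, and use Lemma~\ref{lem:cross}. The recursion has $w$ levels with at most $N$ nonempty pieces on each, so it takes polynomial time.
\end{proof}

\subsection{An Exponential Lower Bound}
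The doubling in Lemma~\ref{lem:seq} cannot be avoided. Define sequences by $g_0=(0,1,\ldots,6)$, and let $g_r$ be $g_{r-1}$ followed by a copy of $g_{r-1}$ raised by $3$. The sequence $g_r$ has length $\ell=7\cdot2^r$. It starts at $0$, ends at its maximum $R=3r+6$, and never rises by more than one in a step. By induction,
\begin{equation}\label{eq:ends}
\text{only its first three entries are}\le2,\text{ and only its last three are}\ge R-2 .
\end{equation}
Append the entries $R+1,\ldots,2R$, and call the result $g(1),\ldots,g(\ell+R)$.

Consider three threads, a \emph{producer} and two \emph{consumers}. Each moves through the positions $0,\ldots,\ell+R+1$, one thread moving at a time, and no consumer may be ahead of the producer. They hold the following amounts of memory.
\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
Position & $0$ & $1\le t\le\ell+R$ & $\ell+R+1$\\
\hline
Producer & $0$ & $g(t)$ & $0$\\
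Each consumer & $R$ & $2R-g(t)$ & $0$\\
\hline
\end{tabular}
\end{center}

\begin{lemma}\label{lem:fractal}
For either consumer there is an execution using memory at most $3R+1$ in which that consumer starts after the producer has finished. In every execution using memory at most $3R+2$, there are a consumer and $2^r$ disjoint time intervals in each of which both it and the producer advance at least four positions.
\end{lemma}

\begin{proof}
For the first claim, let the other consumer follow the producer move by move. Together these two hold at most $2R+1$, and the waiting consumer holds $R$. Afterwards it runs alone and holds at most $2R$.

For the second claim, consider a moment when the producer is at $\ell+R$. The consumers then hold at most $R+2<2R$ together. A consumer at a position at most $\ell$ holds at least $R$, so one of them has already passed $\ell$. Take the first consumer to pass $\ell$, and consider the period before it does so. Let $y$ be its position and $x$ that of the producer. In this period $x\le\ell+R$ and the other consumer holds at least $R$. Therefore
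\begin{equation}\label{eq:lock}
y\le x\quad\text{and}\quad g(x)\le g(y)+2\qquad\text{whenever }y\ge1 .
\end{equation}

The recursive definition of $g_r$ divides $[1,\ell]$ into a binary tree of blocks, each a raised copy of some $g_j$. We show that every block $[a,b]$ has
\begin{enumerate}
\item[(i)] a moment with $y=a$ and $x\le a+2$, and
\item[(ii)] a moment with $x=b$ and $y\ge b-2$.
\end{enumerate}
For the root, (i) follows from~\eqref{eq:ends} and~\eqref{eq:lock}. In particular $y\ge1$ by the time $x=\ell$, and (ii) follows in the same way.

Let $[a,b]$ have halves $[a,b']$ and $[a',b]$. The first half inherits (i), and the second inherits (ii). When $x=b'$, moment (i) of the parent has passed, so $y\in[a,b']$. Then~\eqref{eq:lock} and~\eqref{eq:ends}, applied to this half, give $y\ge b'-2$. When $y=a'$, moment (ii) of the parent is still to come, so $x\in[a',b]$. The same two facts give $x\le a'+2$. This completes the induction.

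The $2^r$ leaf blocks have $b=a+6$. The intervals between their moments (i) and (ii) are as required.
\end{proof}

\begin{theorem}\label{thm:memhard}
Let $\Gamma$ be nontrivial and contain $\msum$. There is an absolute constant $c_0>0$ such that, for every sufficiently small fixed $\varepsilon>0$, the following is NP-hard. Given a program of width at most three, numbers $M$ and $B$, and an order of peak at most $M$, distinguish
\[
\OPT_M\le B\qquad\text{from}\qquad\OPT_{(1+\varepsilon)M}\ge2^{c_0/\varepsilon}B .
\]
Moreover, for every fixed $\eta>0$ it is NP-hard to approximate $\OPT_M$ within $N^{1-\eta}$ on programs of width at most three. Both statements hold when the retiling cost of each matrix equals its size.
\end{theorem}

\begin{proof}
We reduce from Lemma~\ref{lem:or}. Give the matrices in $Z$ size $2^rn$, so that they are static. Put the preamble and one gadget per clause in series. The gadget for ``$x_1=y_1$ or $x_2=y_2$'' has fresh matrices $v_1,v_2$ of size one. Let $u$ be the total size of all the matrices mentioned so far.

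The gadget implements the three threads above, with memory measured in units of $u$. Each position of each thread has its own matrix, of the size given in the table. Move $t$ of a thread begins with an expression $\eq$ on its matrices for positions $t-1$ and $t$. One initial expression, preceding all moves, equates the two consumers' matrices for position $0$. Thus each thread holds exactly the prescribed memory, and these matrices need never be retiled. Every move of the producer continues with $\eq(v_1,x_1)$ and $\eq(v_2,x_2)$. Every move of consumer $i$ continues with $\eq(v_i,y_i)$. Move $t$ of the producer precedes move $t$ of both consumers.

Put $M=(3R+2)u$ and $B=n$. Either execution in the first part of Lemma~\ref{lem:fractal} gives an order of peak at most $M$. Suppose all clauses are satisfied. In each gadget choose $i$ with $x_i=y_i$, and let the other consumer wait. Then $v_i$ is never retiled and $v_{3-i}$ is retiled at most once. So $\OPT_M\le n$.

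Now take the second case of Lemma~\ref{lem:or}, and a schedule of peak less than $(3R+3)u$. The second part of Lemma~\ref{lem:fractal} applies to every gadget. If the clause of the gadget fails and $i$ is the consumer given by the lemma, then $v_i$ is retiled in each of the $2^r$ intervals. So the schedule costs at least $\delta_02^rn$.

For the first statement take the largest $r$ with $9r+20<1/\varepsilon$. Since $3R+2=9r+20$, we have $(1+\varepsilon)M<(3R+3)u$. For the second statement note that $N=O(2^rn)$, and take $2^r$ to be about $n^C$ for a large constant $C$.
\end{proof}

Fix $w\ge3$ and a nontrivial library with finite gap that contains $\msum$. Theorems~\ref{thm:eps} and~\ref{thm:memhard} show that, unless $\mathrm P=\mathrm{NP}$, the best ratio with $1+\varepsilon$ times the memory is $2^{\Theta(1/\varepsilon)}$. As in Corollary~\ref{cor:exact}, this concerns estimating the cost in general, and finding a schedule for libraries such as $\Gamma_2$ and $\Gamma_3$.

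\begin{remark}
Three questions remain open. We do not know the right dependence on $w$ in the exponent of Theorem~\ref{thm:eps}. We do not know the least memory overhead that preserves the factor $2w-1$. Finally, for sums and transposes at unrestricted width, we do not know whether the exponent $1/2$ in Theorem~\ref{thm:grid} is tight.
\end{remark}

\end{document}
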